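# Pan-private Algorithms: When Deletions Hurt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Updates $(i,j,\Delta)$ arrive online, each adding $\Delta$ to the count of user $i$ in one of $d$ streams. An algorithm is *pan-private* if it stays differentially private when an intruder reads its memory once. Mir, Muthukrishnan, Nikolov and Wright gave the first pan-private algorithm that accepts deletions. They also studied a statistic of two streams, the cropped dot product. We ask whether deletions ever force a loss of accuracy when memory is unlimited.

The answer depends on the number of streams. For every bounded function $g$ of a user's counts $a_i$, we determine up to an absolute factor the coefficient of $\sqrt m/\epsilon$ in the optimal error for $\sum_i g(a_i)$, as the number $m$ of users grows. We do so both with and without deletions. The largest ratio of the two coefficients is, up to an absolute factor, the best constant in von Neumann's inequality for $d$ commuting contractions. Hence deletions cost only a constant factor for two streams, by Andô's theorem. By a recent counterexample, their price is unbounded for three.

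For $O(\log m)$ streams we give an explicit count with error $O(\sqrt m)$ without deletions and $\Omega(m)$ with them, which is the largest gap possible. We also show that the dot product cropped at $\tau$ has optimal error $\Theta(\tau\log\tau\cdot\sqrt m/\epsilon)$ for large $m$ in both models.

## 1 Introduction

Suppose a service keeps $d$ logs about the same $m$ users, such as visits, purchases and complaints. The entries of the logs arrive interleaved. Let $a_i\in\mathbb N^d$ be the totals of user $i$. Many statistics of such logs have the form $G=\sum_i g(a_i)$ with $g$ bounded. Examples are

- the *distinct count*, where $d=1$ and $g(x)=1[x\ne0]$;
- the *cropped dot product*, where $d=2$ and $g(x,y)=\min\{xy,\tau\}$;
- the number of users whose totals pass a given consistency check.

In the *cash register* model totals only grow. In the *turnstile* model entries can also be deleted.

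For a differentially private algorithm [6] that answers once and has unlimited memory, the two models are the same. It stores all totals and adds Laplace noise to $G$. A pan-private algorithm, as defined by Dwork et al. [7], cannot store the totals, because its memory must also be private.

The algorithms of [7] handle insertions. Mir et al. [16] brought the turnstile model into pan-privacy. They proved that dot products and distinct counts need error $\Omega(\sqrt m)$ however large the memory is, and they left open how difficult deletions are for other statistics. Their conference paper [17] gives turnstile algorithms for moments and heavy hitter counts. These results leave room for a general conversion from one model to the other, so we ask:

- With unlimited memory, can every pan-private algorithm be made to accept deletions at about the same accuracy?
- If not, what determines the loss?

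Deletions are known to be costly under other constraints. They raise the error of distinct counting when an answer is released after every update [12], and that setting also has memory lower bounds [9]. The pan-private lower bounds of [3, 15, 16] already hold for insertions. We know of no earlier separation of the two models for a single pan-private answer with unlimited memory.

**Our Contributions.** We answer both questions for statistics of the form $\sum_i g(a_i)$.

- *Optimal error.* We define two costs $C_{\rm cr}(g)\le C_{\rm ts}(g)$, one for each model. Up to absolute constants, each is the coefficient of $\sqrt m/\epsilon$ in the optimal error (Theorem 1). The first cost measures how cheaply $g$ can be represented by commuting contractions on a Hilbert space. The second requires the operators to be unitary.
- *The price of deletions.* The supremum of $C_{\rm ts}/C_{\rm cr}$ is within a factor 6 of the constant in von Neumann's inequality in $d$ variables (Theorem 2). It equals 1 for $d\le2$ and is infinite for $d\ge3$.
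- *An explicit separation.* We give a property of $O(\log m)$ streams that can be counted with error $O(\sqrt m/\epsilon)$ in the cash register model. With deletions the error is $\Omega(m)$, even under approximate privacy (Theorem 3). This also separates the models in the single-stream setting of [16] (Corollary 2).
- *Cropped dot product.* Its optimal error is $\Theta(\tau\log\tau\cdot\sqrt m/\epsilon)$ for large $m$ in both models (Theorem 4).

Some comments: (1) Operators appear because an update is a Markov kernel on the memory, and a Markov kernel contracts $L^2$ norms. An algorithm that expects only insertions may use kernels that lose information. (2) The general lower bounds are asymptotic in $m$ for fixed $g$ and $\epsilon$. The upper bounds and the explicit separation hold for each $m$. (3) The statement for three streams relies on the recent preprint [21]. No other result here depends on it. (4) A similar gap between operator norms and supremum norms of polynomials occurs in quantum query complexity [2].

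**Map.** Section 2 gives definitions. Section 3 proves the upper and lower bounds. Section 4 compares the two models. Section 5 treats the cropped dot product and other neighbor relations, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Definitions and Notation

The users are $0,1,\dots,m$, and $\mathbb N$ includes $0$. An *update* $(i,j,\Delta)$ adds the integer $\Delta$ to entry $(i,j)$ of the *state matrix*, which starts at zero and has rows $a_i\in\mathbb Z^d$. In the cash register model (cr), $\Delta\ge0$. In the turnstile model (ts), $\Delta$ may be negative, but entries never become negative.

Throughout, $g:\mathbb N^d\to\mathbb R$ is bounded and nonconstant. We put $\omega=\sup g-\inf g$ and $G=\sum_i g(a_i)$.

An algorithm consists of a measurable space of memory states, an initial law, a Markov kernel for each update, and an output kernel. There is no limit on memory. Any coins that it wants to reuse are part of its memory.

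For a polynomial $p=\sum_{n\in\mathbb N^d}p_nz^n$, write $\langle p,g\rangle=\sum_np_ng(n)$ and $\|p\|_1=\sum_n|p_n|$. Define
$$\|p\|_\infty=\max_{|z_1|=\dots=|z_d|=1}|p(z)|,\qquad \|p\|_{\rm SA}=\sup_T\|p(T_1,\dots,T_d)\|.$$
The supremum is over commuting *contractions*, meaning operators of norm at most 1 on a Hilbert space. This is the Schur–Agler norm; see [11] for background. Restricting it to commuting unitaries gives $\|p\|_\infty$, by the spectral theorem.

A *witness* is a nonzero real polynomial with $p(\mathbf 1)=0$, where $\mathbf 1=(1,\dots,1)$. The two *costs* of $g$ are the following suprema over witnesses:
$$C_{\rm cr}(g)=\sup_p\frac{\langle p,g\rangle}{\|p\|_{\rm SA}},\qquad C_{\rm ts}(g)=\sup_p\frac{\langle p,g\rangle}{\|p\|_\infty}.$$
They may be infinite. We have $\omega/2\le C_{\rm cr}(g)\le C_{\rm ts}(g)$, where the first inequality comes from the witnesses $z^n-z^{n'}$.

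### 2.2 Differential Privacy

Two laws $\mu,\mu'$ are *$(\epsilon,\delta)$-indistinguishable* if $\mu(A)\le e^\epsilon\mu'(A)+\delta$ for every event $A$, and likewise with $\mu,\mu'$ exchanged. Adding ${\rm Lap}(s/\epsilon)$ noise makes two numbers at distance at most $s$ $(\epsilon,0)$-indistinguishable [6].

For a signed measure $\nu$, we write $\|\nu\|_1$ for its total mass $\int|d\nu|$, and $\chi(\nu\|\pi)=\int(d\nu/d\pi)^2d\pi$. Relative entropy $D$ and mutual information $I$ are in nats. Pinsker's inequality says $\|\mu-\mu'\|_1\le\sqrt{2D(\mu\|\mu')}$.

### 2.3 Pan-privacy

**Definition 1.** Two update sequences are *neighbors at users $i,i'$* if their state matrices agree outside rows $i,i'$ and have the same column sums.

This is the relation of [16], stated through state matrices and extended to $d$ streams. Weight may move from one user to another, and the updates may be reordered arbitrarily.

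**Definition 2.** Cut an input into a prefix and a continuation. The intruder's *view* is the memory after the prefix together with the output after the continuation. An algorithm is *$(\epsilon,\delta)$-pan-private* if two inputs give $(\epsilon,\delta)$-indistinguishable views whenever their prefixes are neighbors and their continuations are neighbors, at the same two users. We omit $\delta$ when it is 0.

Let ${\rm Err}_{\rm cr}(g,m,\epsilon)$ and ${\rm Err}_{\rm ts}(g,m,\epsilon)$ be the infimum of the worst-case root mean squared error for $G$ over $\epsilon$-pan-private algorithms in each model.

Our lower bounds use only the privacy of the memory after prefixes of unit insertions. User 0 keeps the column sums fixed. To *give $x$ to user $i$, balanced to $\bar x$*, means to insert $x$ for user $i$ and then $\bar x-x$ for user 0, by unit updates in a fixed order.

## 3 Estimating Statistics of Several Streams

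**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that the following hold for all $d$, all $g$, all $0<\epsilon\le1$ and each model $*\in\{{\rm cr},{\rm ts}\}$.*

*(a) ${\rm Err}_*(g,m,\epsilon)\le c_2\,C_*(g)\sqrt m/\epsilon$ for every $m\ge1$.*

*(b) $\liminf_{m\to\infty}\ \epsilon\,{\rm Err}_*(g,m,\epsilon)/\sqrt m\ \ge\ c_1\,C_*(g)$, also when the cost is infinite.*

### 3.1 Upper Bounds

We first turn a bound on the cost into a representation of $g$. Write $T^n=T_1^{n_1}\cdots T_d^{n_d}$.

**Lemma 1.** *If $C_*(g)<\infty$, then*
$$g(n)=g(0)+\lambda\langle T^nu,v\rangle\qquad(n\in\mathbb N^d)$$
*for some $0<\lambda\le2C_*(g)$, unit vectors $u,v$, and commuting contractions $T_j$ on a separable real Hilbert space. For $*={\rm ts}$, the $T_j$ can be taken orthogonal.*

*Proof.* Let $\|\cdot\|$ be the polynomial norm that defines $C_*$. For complex $p$ put $\phi(p)=\langle p-p(\mathbf 1),g\rangle$. Conjugating the coefficients preserves the norm, so taking their real parts does not increase it. Multiply $p$ by a phase to make $\phi(p)\ge0$, and then take real parts. Since $|p(\mathbf 1)|\le\|p\|$, we get $|\phi(p)|\le2C_*(g)\|p\|$.

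By taking a direct sum, choose one commuting tuple $V$ with $\|p(V)\|=\|p\|$ for all $p$. It consists of contractions for cr and of unitaries for ts. Extend $\phi$ by Hahn–Banach to the unital $C^*$-algebra generated by $V$.

Every bounded functional on a unital $C^*$-algebra has the form $\|\phi\|\langle\Pi(\cdot)u,v\rangle$, with $\Pi$ a unital $*$-representation and $u,v$ unit vectors [19, Chapter 8]. Put $T_j=\Pi(V_j)$. Restrict to the separable reducing subspace generated by $u$ and $v$, and use the real part of the inner product. ∎

### 3.2 Pan-Private Algorithm

The estimators of [7], as run in full space in [16], keep one slightly biased bit per user. We keep one slightly biased Gaussian vector, and use two known tools.

The first is Krivine's rounding [14]. Let $c=\ln(1+\sqrt2)$, so that $\sinh c=1$. With direct sums over odd $l\ge1$, put
$$\tilde T_j=\bigoplus_l T_j^{\otimes l},\qquad \tilde u=\bigoplus_l\sqrt{c^l/l!}\;u^{\otimes l},\qquad \tilde v=\bigoplus_l(-1)^{(l-1)/2}\sqrt{c^l/l!}\;v^{\otimes l}.$$
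The $\tilde T_j$ are commuting contractions, and are orthogonal if the $T_j$ are. The vectors $\tilde u,\tilde v$ have norm 1, and
$$\langle\tilde T^n\tilde u,\tilde v\rangle=\sin\big(c\langle T^nu,v\rangle\big).\tag{1}$$

The second is the Mehler kernel of a contraction $A$ [13, Chapter 4]. Fix an orthonormal basis, and let $\gamma$ be the law of a sequence of independent standard normal coordinates. The kernel is
$$Y\mapsto AY+(I-AA^*)^{1/2}Y',\qquad Y'\sim\gamma\text{ fresh}.$$
Comparing covariances shows that it preserves $\gamma$. It also shows that the kernel of $A$ followed by the kernel of $A'$ is the kernel of $A'A$. In infinite dimension, inner products with $Y$ are series that converge $\gamma$-almost surely. This suffices, since every law below has a density with respect to $\gamma$.

> **Algorithm 1.** Let $\eta=\epsilon/9$.
>
> 1. For each user $i$, independently draw $Y_i$ with density $1+\eta\,{\rm sgn}\langle\tilde u,Y_i\rangle$ with respect to $\gamma$.
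> 2. On update $(i,j,\Delta)$, apply the Mehler kernel of $\tilde T_j^{\Delta}$ to $Y_i$.
> 3. Output $\displaystyle(m+1)g(0)+\frac{\pi\lambda}{2c\eta}\Big(\sum_i{\rm sgn}\langle\tilde v,Y_i\rangle+{\rm Lap}(8/\epsilon)\Big)$.

Negative $\Delta$ occurs only in the turnstile model, where $\tilde T_j$ is orthogonal.

*Proof of Theorem 1(a).* We begin with privacy. The kernels compose as the operators do, so the law of $Y_i$ depends only on $a_i$. The kernels preserve $\gamma$, so this law stays between $(1-\eta)\gamma$ and $(1+\eta)\gamma$. The memory laws after neighboring prefixes therefore differ by a factor of at most $\big(\frac{1+\eta}{1-\eta}\big)^2\le e^{\epsilon/2}$.

Now condition on the memory. The final signs are independent. Under neighboring continuations, all but two of them have the same law. Those two change the sum by at most 4, so the output contributes another factor of at most $e^{\epsilon/2}$.

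For accuracy, consider a user with $a_i=n$, initial vector $Y^0$ and final vector $Y$. If $Y^0$ had law $\gamma$, then $\langle\tilde u,Y^0\rangle$ and $\langle\tilde v,Y\rangle$ would be standard normals with correlation (1). The signs of normals with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$. Since $c<\pi/2$, under the actual initial law
$$\mathbb E\,{\rm sgn}\langle\tilde v,Y\rangle=\eta\,\mathbb E_\gamma\big[{\rm sgn}\langle\tilde u,Y^0\rangle\,{\rm sgn}\langle\tilde v,Y\rangle\big]=\frac{2c\eta}{\pi}\langle T^nu,v\rangle .$$
The output is thus unbiased, with standard deviation $O\big((\lambda/\epsilon)\sqrt{m+\epsilon^{-2}}\big)$. This proves the claim for $m\ge\epsilon^{-2}$. For smaller $m$, the constant answer $(m+1)g(0)$ has error at most $2m\omega\le4C_*(g)\sqrt m/\epsilon$. ∎

### 3.3 Lower Bounds

As in [16], we take the memory after a prefix and continue the run on inputs of our choice. Our continuation adds a large vector to a random set of users. The set is slightly correlated with the users' data. An accurate algorithm detects the correlation, and privacy limits how well it can do so.

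**Fact 1.** *For every witness $p$ and every $s>0$, some $y\in\mathbb N^d$ has $\langle z^yp,g\rangle\le s$.*

*Proof.* We have $\langle z^yp,g\rangle=\sum_np_n(g(n+y)-g(y))$. Since $g$ is bounded, the average of this over $y\in\{0,\dots,N\}^d$ tends to 0 as $N\to\infty$. ∎

**From memory to error.** A *test* is a prefix determined by independent, identically distributed, finite-valued variables $W_1,\dots,W_m$. Fixed functions of $W_i$ give vectors $n_i,r_i\in\mathbb N^d$ and a number $\sigma_i\in[-1,1]$ with $\mathbb E\sigma_i=0$. The prefix leaves user $i\ge1$ with totals $n_i+r_i$. In the cash register model we require $r_i=0$. Let $r=(r_1,\dots,r_m)$, and let $X$ be the memory after the prefix.

**Lemma 2.** *Suppose that a test satisfies*
$$\beta:=\mathbb E[\sigma_1g(n_1)]>0,\qquad\sum_{i=1}^m\mathbb E\Big[\mathbb E[\sigma_i\mid X,r,W_{<i}]^2\Big]\le\Lambda .$$
*If the algorithm has error at most $\alpha$ with probability at least $2/3$ on every input, then*
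$$\alpha\ge\frac{\beta m}8\min\Big\{1,\frac1{5\sqrt\Lambda}\Big\}-3\omega\sqrt m .$$

The chain rule step below follows the approach to correlation estimation in [10].

*Proof.* By Fact 1, applied to $p=\mathbb E[\sigma_1z^{n_1}]$, choose $y$ with $\mathbb E[\sigma_1g(n_1+y)]\le\beta/2$. Given $W$ and $X$, draw independent signs $b_i$ with means $\theta\sigma_i$. For each $i\ge1$, delete $r_i$ from user $i$, and insert $y$ if $b_i=-1$. The output is a randomized function of $(X,r,b)$. Call the law of this triple $P_\theta$.

The law of $(X,r)$ does not depend on $\theta$. Under $P_0$, the signs are uniform and independent of $(X,r)$. A sign with mean $s$ has relative entropy at most $s^2$ from a uniform sign. The chain rule and Jensen's inequality give
$$D(P_\theta\|P_0)\le\sum_i\mathbb E\big[\mathbb E[b_i\mid X,r,b_{<i}]^2\big]\le\sum_i\mathbb E\big[\mathbb E[b_i\mid X,r,b_{<i},W_{<i}]^2\big]\le\theta^2\Lambda .$$
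The last step uses that, given $W_{<i}$, the signs $b_{<i}$ are independent of $(X,r,b_i)$. Take $\theta=\min\{1,1/(5\sqrt\Lambda)\}$. By Pinsker's inequality, the probabilities of any event about the output under $P_\theta$ and $P_0$ differ by less than $0.15$.

Let $G'=g(0)+\sum_{i\ge1}g(a_i)$ at the end of the input, so that $|G-G'|\le\omega$. Under either law its terms are independent. By Hoeffding's inequality, $G'$ is within $2\omega\sqrt m$ of its mean except with probability $2e^{-8}$. So the output is within $\alpha+3\omega\sqrt m$ of that mean with probability above $0.66$.

The two intervals so defined must intersect. Their centers differ by
$$\frac{m\theta}2\,\mathbb E\big[\sigma_1(g(n_1)-g(n_1+y))\big]\ge\frac{m\theta\beta}4 ,$$
and the lemma follows. ∎

The next lemma lets us absorb the term $3\omega\sqrt m$. It is a form of the $\Omega(\sqrt m)$ bound of [15, 16].

**Lemma 3.** *For $\epsilon\le1$ and $m\ge1600$, we have ${\rm Err}_*(g,m,\epsilon)\ge\omega\sqrt m/40$.*

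*Proof.* Choose $n,n'$ with $g(n)-g(n')\ge\omega/2$. By Fact 1 choose $y$ with $g(n+y)-g(n'+y)\le\omega/4$. Then $\psi(x)=(g(x)-g(x+y))/2$ satisfies $\psi(n)-\psi(n')\ge\omega/8$.

Give each user $i\ge1$ an independent uniform $x_i\in\{n,n'\}$, balanced to $n+n'$, and let $X$ be the memory. Draw independent uniform signs $b_i$, and insert $y$ for the users with $b_i=-1$. Let $\hat G$ be the output of an algorithm with root mean squared error $\alpha$, and define $G'$ as above. Then
$$\mathbb E[b_i(\hat G-G')\mid x,X]=\phi_i(X)-\psi(x_i)$$
for a function $\phi_i$ of $X$ alone. Bessel's inequality gives
$$\sum_i\mathbb E(\phi_i(X)-\psi(x_i))^2\le\mathbb E(\hat G-G')^2\le(\alpha+\omega)^2.$$
By privacy, each value of $x_i$ has probability at least $1/(1+e)$ given $X$. Each term on the left is therefore at least $\frac e{(1+e)^2}(\omega/8)^2\ge\omega^2/400$. So $\alpha+\omega\ge\omega\sqrt m/20$. ∎

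By Chebyshev's inequality, Lemma 2 applies with $\alpha$ equal to twice the root mean squared error. Together with Lemma 3, this shows the following. Suppose $\epsilon\le1$, $m\ge1600$, and a bound $\Lambda\ge1/25$ holds for every $\epsilon$-pan-private algorithm. Then
$${\rm Err}_*(g,m,\epsilon)\ge\frac{\beta m}{5000\sqrt\Lambda}.\tag{2}$$
It remains to build a test from a witness.

**The turnstile model.** We hide each user's totals under a random shift, which the continuation deletes. Spectral bounds of this kind are familiar from local privacy [8].

**Lemma 4.** *Let $p$ be a witness with $\|p\|_1=1$. There is a turnstile test with $\beta=\langle p,g\rangle$ such that, for all $\epsilon>0$, $\delta\ge0$ and every $(\epsilon,\delta)$-pan-private algorithm, one may take*
$$\Lambda=m\big(e^{1+\epsilon}(e^\epsilon-1)^2\|p\|_\infty^2+5\delta\big).$$

*Proof.* Let $p$ have degree at most $L$ in each variable, and put $N=dL$. Let $W_i=(n_i,r_i)$, where $\Pr[n_i=n]=|p_n|$ and $r_i$ is independent and uniform on $\{0,\dots,N-1\}^d$. Put $\sigma_i={\rm sgn}\,p_{n_i}$. The prefix gives $n_i+r_i$ to each user $i\ge1$, balanced to $(N+L)\mathbf 1$. Then $\mathbb E\sigma_i=0$ and $\beta=\langle p,g\rangle$.

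Fix $i$, $W_{<i}$ and $r_{>i}$. For $x\in B=\{0,\dots,N+L-1\}^d$, let $\mu_x$ be the law of $X$ when user $i$ is given $x$. Each $\mu_x$ is $(\epsilon,\delta)$-indistinguishable from $\mu_0$. Let $\rho_x$ be the density of the absolutely continuous part of $\mu_x$ with respect to $\mu_0$, clipped to $[e^{-\epsilon},e^\epsilon]$. Then $\|\mu_x-\rho_x\mu_0\|_1\le2\delta$.

Condition also on $r_i=s$. Let $f(X)\in[-1,1]$ be the conditional mean of $\sigma_i$ given $X$. Put
$$A_s=\mathbb E f(X)^2,\qquad F_s=\sum_np_n(\rho_{n+s}-1).$$
Since $\sum_np_n=0$,
$$A_s=\sum_np_n\int f\,d\mu_{n+s}\le\int fF_s\,d\mu_0+2\delta\le\frac{e^{-\epsilon}}2\int f^2d\mu_0+\frac{e^\epsilon}2\int F_s^2\,d\mu_0+2\delta .$$
Privacy gives $\int f^2d\mu_0\le e^\epsilon A_s+\delta$. Hence $A_s\le e^\epsilon\int F_s^2\,d\mu_0+5\delta$.

At each memory state, extend $x\mapsto\rho_x-1$ by zero outside $B$. Parseval's identity on $\mathbb Z^d$ gives
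$$\sum_sF_s^2\le\|p\|_\infty^2\sum_{x\in B}(\rho_x-1)^2\le\|p\|_\infty^2(N+L)^d(e^\epsilon-1)^2 .$$
Average over the $N^d$ values of $s$, using $(1+L/N)^d\le e$. Then average over the fixed variables and sum over $i$. ∎

**The cash register model.** Here the shift cannot be deleted. We instead extract commuting contractions from the algorithm itself. The next lemma does this for kernels that nearly commute on the relevant laws. Let $B_t=\{0,\dots,t\}^d$.

**Lemma 5.** *Fix a witness $p$ and $0<\epsilon\le1$. The following holds for all sufficiently large $R$. Let $\mu_{t,n}$ be probability measures, for $0\le t\le R$ and $n\in B_t$. Let $M_{t,\xi}$ be Markov kernels, for $0\le t<R$ and $\xi\in\{0,1\}^d$. Suppose that for all indices*
$$\mu_{t,n}\le e^\epsilon\mu_{t,n'},\qquad\|\mu_{t,n}M_{t,\xi}-\mu_{t+1,n+\xi}\|_1\le1/R.\tag{3}$$
*Let $\pi_t$ be the uniform average of $\mu_{t,n}$ over $n\in B_t$. Then*
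$$\chi\Big(\sum_np_n\mu_{R,n}\,\Big\|\,\pi_R\Big)\le3\epsilon^2\|p\|_{\rm SA}^2 .$$

*Proof.* For a real polynomial $q$ with exponents in $B_t$, define
$$\nu_t(q)=\sum_nq_n(\mu_{t,n}-\pi_t),\qquad Q_t(q)=\chi(\nu_t(q)\|\pi_t).$$
Each $Q_t$ is a positive semidefinite quadratic form. The density of $\nu_t(q)$ with respect to $\pi_t$ is at most $(e^\epsilon-1)\|q\|_1$ in absolute value. Since $p(\mathbf 1)=0$, the quantity to be bounded is $Q_R(p)$. Below, $R/2\le t<R$, and implied constants depend only on $d$ and the polynomial involved.

The set $B_t+\xi$ fills all but a fraction at most $d/(t+2)$ of $B_{t+1}$. So (3) gives
$$\|\pi_tM_{t,\xi}-\pi_{t+1}\|_1=O(1/R),\qquad\|\nu_t(q)M_{t,\xi}-\nu_{t+1}(z^\xi q)\|_1=O(1/R).$$
Let $f$ be a version of $d\nu_{t+1}(z^\xi q)/d\pi_{t+1}$ that obeys the above bound everywhere, and write $M=M_{t,\xi}$. Then
$$\begin{aligned}Q_{t+1}(z^\xi q)&=2\int f\,d\nu_{t+1}(z^\xi q)-\int f^2d\pi_{t+1}\\&\le2\int Mf\,d\nu_t(q)-\int M(f^2)\,d\pi_t+O(1/R)\\&\le2\int Mf\,d\nu_t(q)-\int(Mf)^2d\pi_t+O(1/R)\\&\le Q_t(q)+O(1/R).\end{aligned}\tag{4}$$
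The last two steps are Jensen's inequality and completing the square.

Let $\ell=\lfloor\sqrt R\rfloor$, and let $\bar Q$ be the average of $Q_{R-\ell},\dots,Q_{R-1}$. Iterating (4) with $\xi=0$ gives
$$Q_R(p)\le\bar Q(p)+O(\ell/R).$$
Averaging (4) with $\xi$ the $j$th unit vector gives
$$\bar Q(z_jq)\le\bar Q(q)+O(1/\ell).$$

Suppose the lemma fails for arbitrarily large $R$. The bilinear forms of the corresponding $\bar Q$ are bounded on each pair of monomials, so a subsequence converges on every pair. The limit is a positive semidefinite form $Q$ on all real polynomials, with
$$Q(z_jq)\le Q(q),\qquad Q(1)\le(e^\epsilon-1)^2<3\epsilon^2,\qquad Q(p)\ge3\epsilon^2\|p\|_{\rm SA}^2 .$$
Divide by the null space of $Q$, complete and complexify. By the first inequality, multiplication by $z_1,\dots,z_d$ defines commuting contractions $T$ on this Hilbert space. Hence
$$Q(p)=\|p(T)1\|^2\le\|p\|_{\rm SA}^2\,Q(1),$$
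which contradicts the other two inequalities. ∎

The kernels of an arbitrary algorithm need not commute. However, Definition 1 allows the updates of all users to be reordered at once. The memory therefore holds at most $\epsilon$ nats about all their orders together, and almost nothing about the order of a typical user.

**Lemma 6.** *Let $p$ be a witness with $\|p\|_1=1$, and let $0<\epsilon\le1$. There is $\kappa>0$ such that, for all large $m$, some cash register test has $\beta=\kappa\langle p,g\rangle$ and admits*
$$\Lambda=9m\kappa^2\epsilon^2\|p\|_{\rm SA}^2$$
*for every $\epsilon$-pan-private algorithm.*

*Proof.* Take $R$ as in Lemma 5, large enough that $B_R$ contains the exponents of $p$. Put $\kappa=2^{-dR}$.

Let $W_i=(\xi_{i,1},\dots,\xi_{i,R})$ consist of independent uniform elements of $\{0,1\}^d$. The prefix has $R$ rounds. Round $t$ gives $\xi_{i,t}$ to user $i$, balanced to $\mathbf 1$, for $i=1,\dots,m$. Let $X_t$ be the memory after round $t$. Put $n_{i,t}=\sum_{s\le t}\xi_{i,s}$ and $n_i=n_{i,R}$.

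Every $n\in B_R$ has $P(n):=\Pr[n_i=n]\ge\kappa$. Set $\sigma_i=\kappa p_{n_i}/P(n_i)$. This is a test with $\beta=\kappa\langle p,g\rangle$.

Given $n_{1,t},\dots,n_{m,t}$, all possible inputs for the first $t$ rounds have the same state matrix. They are neighbors, so
$$I(W;X_t\mid n_{1,t},\dots,n_{m,t})\le\epsilon.$$
The totals of the users after $i$ are independent of $W_{\le i}$. Therefore
$$I(W_i;X_t\mid n_{i,t},W_{<i})\le I(W_i;X_t\mid n_{1,t},\dots,n_{m,t},W_{<i}).$$
By the chain rule, the right sides sum over $i$ to at most $\epsilon\le1$. Define
$$J(i,w)=\sum_{t=1}^RI(W_i;X_t\mid n_{i,t},W_{<i}=w).$$
Then $\sum_i\mathbb E\,J(i,W_{<i})\le R$. Call $(i,w)$ *good* if $J(i,w)\le\kappa/(2R^2)$. The expected number of $i$ for which $(i,W_{<i})$ is not good is at most $2R^3/\kappa$.

Fix a good pair $(i,w)$ and condition on $W_{<i}=w$. Let $\mu_{t,n}$ be the law of $X_t$ given $n_{i,t}=n$. Let $M_{t,\xi}$ run round $t+1$ with the increments prescribed by $w$, with $\xi_{i,t+1}=\xi$, and with fresh increments for the users after $i$. Privacy gives the first condition in (3).

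For the second condition, $\mu_{t,n}M_{t,\xi}$ is the law of $X_{t+1}$ given $n_{i,t+1}=n+\xi$ and $\xi_{i,t+1}=\xi$. This event has probability at least $\kappa$. Hence
$$\kappa\,D(\mu_{t,n}M_{t,\xi}\,\|\,\mu_{t+1,n+\xi})\le I(\xi_{i,t+1};X_{t+1}\mid n_{i,t+1},W_{<i}=w)\le\frac\kappa{2R^2},$$
and Pinsker's inequality gives the condition.

The conditional law of $X=X_R$ is $\bar\mu=\sum_nP(n)\mu_{R,n}$, which is at least $e^{-\epsilon}\pi_R$. By Lemma 5,
$$\mathbb E\big[\mathbb E[\sigma_i\mid X,W_{<i}]^2\ \big|\ W_{<i}=w\big]=\kappa^2\chi\Big(\sum_np_n\mu_{R,n}\Big\|\bar\mu\Big)\le3e\,\kappa^2\epsilon^2\|p\|_{\rm SA}^2 .$$
The pairs that are not good contribute at most $2R^3/\kappa$ in total, which does not depend on $m$. Since $3e<9$, the lemma follows. ∎

*Proof of Theorem 1(b).* Take a witness with $\|p\|_1=1$ and $\langle p,g\rangle>0$. For $\epsilon\le1$ and $\delta=0$, Lemma 4 allows $\Lambda=25m\epsilon^2\|p\|_\infty^2$. Substituting this and Lemma 6 into (2) gives, for all large $m$,
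$${\rm Err}_{\rm ts}\ge\frac{\langle p,g\rangle}{25000\,\|p\|_\infty}\cdot\frac{\sqrt m}\epsilon,\qquad{\rm Err}_{\rm cr}\ge\frac{\langle p,g\rangle}{15000\,\|p\|_{\rm SA}}\cdot\frac{\sqrt m}\epsilon .$$
Let $m\to\infty$, and then take the supremum over $p$. ∎

## 4 The Price of Deletions

### 4.1 A Fixed Number of Streams

Let $K_d=\sup_p\|p\|_{\rm SA}/\|p\|_\infty$, over nonzero complex polynomials in $d$ variables. The following facts are known.

- $K_1=1$ (von Neumann [18]) and $K_2=1$ (Andô [1]).
- $K_3>1$ (Kaijser and Varopoulos [20], Crabb and Davie [4]).
- A recent preprint [21] proves that $K_3=\infty$. It follows that $K_d=\infty$ for all $d\ge3$.

**Theorem 2.** *For every $d$,*
$$\frac{K_d}6\le\sup_g\frac{C_{\rm ts}(g)}{C_{\rm cr}(g)}\le K_d,$$
*where the supremum is over $g$ with $C_{\rm cr}(g)<\infty$. If $K_d=\infty$, then a single $g$ has $C_{\rm cr}(g)<\infty$ and $C_{\rm ts}(g)=\infty$.*

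*Proof.* The upper bound is immediate from the definitions.

For the lower bound, let $2<K<K_d$. Take a polynomial with supremum norm 1 and Schur–Agler norm above $K$. Either the real or the imaginary parts of its coefficients give a real polynomial $q$ with $\|q\|_\infty\le1$ and $\|q\|_{\rm SA}>K/2$. Then $p=q-q(\mathbf 1)$ is a witness with
$$\|p\|_\infty\le2,\qquad\|p\|_{\rm SA}>K/2-1.$$
Choose commuting contractions $T$ and unit vectors $u,v$ with ${\rm Re}\langle p(T)u,v\rangle>K/2-1$. The function $g(n)={\rm Re}\langle T^nu,v\rangle$ has $C_{\rm cr}(g)\le1$ and $C_{\rm ts}(g)\ge K/4-1/2$. The ratio of costs is also always at least 1. So its supremum is at least $\max\{1,K_d/4-1/2\}\ge K_d/6$.

Now let $K_d=\infty$. Consider the space of real polynomials that vanish at $\mathbf 1$, normed by $\|\cdot\|_{\rm SA}$. We have just seen that the set $\{p:\|p\|_\infty\le2\}$ is unbounded in it. By the uniform boundedness principle, some continuous functional $\phi$ is unbounded on this set. The function $g(n)=\phi(z^n-1)$ is bounded, and $\langle p,g\rangle=\phi(p)$ for all witnesses. It has the required costs. ∎

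Theorems 1 and 2 and the facts above give the following.

**Corollary 1.** *Fix $0<\epsilon\le1$.*

*(a) Let $d\le2$, and suppose ${\rm Err}_{\rm cr}(g,m,\epsilon)=O(\sqrt m)$. Then for all large $m$, ${\rm Err}_{\rm ts}(g,m,\epsilon)$ is at most an absolute constant times ${\rm Err}_{\rm cr}(g,m,\epsilon)$.*

*(b) Let $d\ge3$. By [21], some $g$ has ${\rm Err}_{\rm cr}(g,m,\epsilon)=O(\sqrt m)$ and ${\rm Err}_{\rm ts}(g,m,\epsilon)/\sqrt m\to\infty$.*

### 4.2 An Explicit Count

A *block* consists of 12 streams, indexed by $\{1,2,3\}\times\mathbb F_2^2$. Think of it as a form with three fields, each taking one of four values. A user's totals in a block are *valid* if, for some $x,y\in\mathbb F_2^2$, they equal 1 on the streams
$$(1,x),\qquad(2,y),\qquad(3,x+y)$$
and 0 on the others. Thus the third field is a checksum of the first two. For $n\in\mathbb N^{12}$, let $h(n)=(-1)^{x_1y_2}$ if $n$ is valid, and $h(n)=0$ otherwise.

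With $k$ blocks, so that $d=12k$, let $h_k$ be the product of $h$ over the blocks. Let $g_k=1[h_k=1]$. The statistic counts the users whose checksums are all correct and for whom the sum of $x_1y_2$ over the blocks is even.

**Theorem 3.** *Let $m\ge2$ and $k=\lceil2\log_2m\rceil$.*

*(a) For $0<\epsilon\le1$, we have ${\rm Err}_{\rm cr}(g_k,m,\epsilon)\le c_2\sqrt m/\epsilon$.*

*(b) Let $\epsilon\le k/10$ and $\delta\le1/m$. If an $(\epsilon,\delta)$-pan-private turnstile algorithm for $g_k$ has error at most $\alpha$ with probability at least $2/3$ on every input, then $\alpha\ge m/480-3\sqrt m$.*

We need two lemmas. The operators in the first are of the type constructed by Crabb and Davie [4] and Dixon [5].

**Lemma 7.** $C_{\rm cr}(g_k)\le1$.

*Proof.* For streams $j,j',j''$ of a block, let $h(j,j',j'')$ be the value of $h$ after one insertion into each. This is symmetric in its arguments. Any two streams lie in at most one valid triple.

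Take 26 orthonormal vectors $\mathsf s,\mathsf a_j,\mathsf b_j,\mathsf f$, and define
$$T_j\mathsf s=\mathsf a_j,\qquad T_j\mathsf a_{j'}=\sum_{j''}h(j,j',j'')\,\mathsf b_{j''},\qquad T_j\mathsf b_{j'}=1[j=j']\,\mathsf f,\qquad T_j\mathsf f=0 .$$
Each $T_j$ sends every basis vector to zero or to a signed basis vector, and its nonzero images are orthogonal. So it is a contraction. We have
$$T_jT_{j'}\mathsf s=\sum_{j''}h(j,j',j'')\,\mathsf b_{j''},\qquad T_jT_{j'}\mathsf a_{j''}=h(j,j',j'')\,\mathsf f,$$
and $T_jT_{j'}$ kills the other basis vectors. Hence the operators commute, and $h(n)=\langle T^n\mathsf s,\mathsf f\rangle$ for all $n\in\mathbb N^{12}$.

Let each block act on its own factor of a tensor product. This represents $h_k$ by commuting contractions and unit vectors, so $\langle p,h_k\rangle\le\|p\|_{\rm SA}$ for every witness $p$. The same construction without signs represents $|h_k|$. Finally, $g_k=(h_k+|h_k|)/2$. ∎

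**Lemma 8.** *The polynomial $q=\sum_nh(n)z^n$ has $\|q\|_1=16$, $q(\mathbf 1)=8$ and $\|q\|_\infty\le16/\sqrt2$.*

*Proof.* The first two claims follow by summing over the 16 pairs $(x,y)$. For the third, use the real Pauli matrices
$$P_x=\begin{pmatrix}0&1\\1&0\end{pmatrix}^{x_2}\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{x_1}.$$
They satisfy $P_xP_y=(-1)^{x_1y_2}P_{x+y}$ and ${\rm tr}(P_xP_y^{\top})=2\cdot1[x=y]$. Put $A_l=\sum_xz_{(l,x)}P_x$ for $l=1,2,3$. Then $q(z)=\frac12{\rm tr}(A_1A_2A_3^{\top})$. When all variables have modulus 1, each $A_l$ has Frobenius norm $\sqrt8$. So $|q(z)|\le\frac12\,8^{3/2}=16/\sqrt2$. ∎

*Proof of Theorem 3.* Part (a) follows from Lemma 7 and Theorem 1(a).

For (b), let $q_k$ be the product of the copies of $q$ on the $k$ blocks, and let $z_1$ be any one variable. Put
$$p=\frac{(1-z_1^2)\,q_k}{2\cdot16^k}.$$
Since $q_k$ is multilinear, $p$ is a witness with $\|p\|_1=1$. Lemma 8 gives $\|p\|_\infty\le2^{-k/2}$.

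The function $g_k$ vanishes on the exponents of $z_1^2q_k$. At least half of the $16^k$ nonzero coefficients of $q_k$ equal $+1$, because $q_k(\mathbf 1)>0$. Hence $\beta=\langle p,g_k\rangle\ge1/4$.

We have $e^{3\epsilon}\le2^{k/2}$ and $2^{-k/2}\le1/m$. The bound of Lemma 4 is therefore at most
$$m\big(e^{1+3\epsilon}2^{-k}+5\delta\big)\le e+5<9.$$
Lemma 2 with $\Lambda=9$ and $\omega=1$ finishes the proof. ∎

This gap is the largest possible in order for statistics of our form. By Lemma 3, the cash register error for $\epsilon\le1$ is always $\Omega(\omega\sqrt m)$, while a constant answer has error $O(\omega m)$.

The hard inputs are short. Each user other than 0 makes $O(\log^2m)$ unit updates, since Lemma 4 applies with $L=3$, and in Lemma 2 we may take $y$ to be twice a unit vector.

The number of streams is optimal for 0/1-valued $g$ supported on $\{0,1\}^d$. For such $g$, Cauchy–Schwarz and Parseval give $C_{\rm ts}(g)\le2^{d/2}$. By Theorem 1(a), linear error at constant $\epsilon$ requires $d=\Omega(\log m)$.

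## 5 Extensions

### 5.1 The Cropped Dot Product

**Theorem 4.** *Let $\tau\ge2$ be an integer and $g(x,y)=\min\{xy,\tau\}$. Then $C_{\rm cr}(g)=C_{\rm ts}(g)=\Theta(\tau\log\tau)$. Hence, for $0<\epsilon\le1$ and all large $m$, the optimal error in both models is $\Theta(\tau\log\tau\cdot\sqrt m/\epsilon)$.*

*Proof.* The costs are equal because $K_2=1$. We estimate $C_{\rm ts}$.

*Lower bound.* Let $s$ range over the powers of two with $1\le s\le\tau/2$. Put
$$A_s(z)=\frac{z^s-1}s\sum_{n<s}z^n,\qquad p=\sum_sA_s(z_1)\,z_2^{\lfloor\tau/(2s)\rfloor}.$$
Then $p(\mathbf 1)=0$. For $|z|=1$ and $\rho=|z-1|>0$, we have $|A_s(z)|\le\min\{s\rho,4/(s\rho)\}$. Summing two geometric series gives $\|p\|_\infty\le8$.

No exponent $(x,y)$ of $p$ has $xy>\tau$. So the term for $s$ contributes $s\lfloor\tau/(2s)\rfloor\ge\tau/4$ to $\langle p,g\rangle$. Thus $C_{\rm ts}(g)\ge\tau\lfloor\log_2\tau\rfloor/32$.

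*Upper bound.* If $F(x)=\int e^{i\langle x,t\rangle}d\mu(t)$ for a finite complex measure $\mu$, write $\|F\|_B=\|\mu\|_1$. Then $|\langle p,F\rangle|\le\|p\|_\infty\|F\|_B$ for every polynomial $p$. This norm is submultiplicative, and rescaling a variable does not change it.

Let $\varphi$ be a smooth function that equals 1 on $[-\frac12,\frac12]$ and 0 outside $(-1,1)$. Let $\zeta(u)=\varphi(u/2)-\varphi(u)$ for $u\ge0$, and $\zeta(u)=0$ for $u<0$. Then $\zeta$ is smooth and supported in $[\frac12,2]$. Put
$$\Phi(u,v)=\zeta(u)\,(1-u|v|)_+,\qquad L=\lceil\log_2\tau\rceil.$$
Multiply $(1-xy/\tau)_+$ by the partition of unity
$$1=\varphi(x)+\sum_{l=0}^L\zeta(x/2^l)+\big(1-\varphi(x/2^{L+1})\big)\qquad(x\ge0).$$
The last term vanishes unless $x>\tau$. On $\mathbb N^2$ we therefore get
$$1-\frac{g(x,y)}\tau=\varphi(x)+\sum_{l=0}^L\Phi\Big(\frac x{2^l},\frac{2^ly}\tau\Big)+\Big(1-\varphi\Big(\frac x{2^{L+1}}\Big)\Big)\varphi(y).$$
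The first and last terms have bounded norm. It remains to show that $\|\Phi\|_B<\infty$.

The Fourier transform of the triangle function gives
$$\Phi(u,v)=\frac1\pi\int_{\mathbb R}\frac{f_t(u)}{t^2}\,e^{ivt}\,dt,\qquad f_t(u)=u\,\zeta(u)\big(1-\cos(t/u)\big).$$
For $|t|\le1$, both $\|f_t\|_2$ and $\|f_t'\|_2$ are $O(t^2)$. For $|t|\ge1$, they are $O(1)$ and $O(|t|)$ respectively. The Carlson–Beurling inequality $\|f\|_B=O(\|f\|_2^{1/2}\|f'\|_2^{1/2})$ gives $\|f_t\|_B=O(\min\{t^2,|t|^{1/2}\})$. Hence $\int t^{-2}\|f_t\|_B\,dt$ converges. ∎

Mir et al. [16, Section 5.1] state an error of $O(\tau\sqrt m/\epsilon^2)$ for this statistic, for insertions. Their analysis uses $\min\{x,\sqrt\tau\}\min\{y,\sqrt\tau\}$ in place of $\min\{xy,\tau\}$. The two agree when both counts lie on the same side of $\sqrt\tau$, but not in general. Theorem 4 shows that the cropped dot product itself needs the extra factor $\log\tau$. It also improves the dependence on $\epsilon$ and allows deletions.

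### 5.2 Other Neighbor Relations

In [7], neighbors differ in the presence of one user's updates. Theorem 3 holds for that relation too. The privacy proof of Algorithm 1 never used the column sums. The proof of Lemma 4 compares each $\mu_x$ only with $\mu_0$, so it works with the balancing updates left out.

The separation also holds for one stream, with the neighbor relation of [16].

**Corollary 2.** *For infinitely many $m'$, there is a statistic of one stream over $m'$ IDs that changes by at most 2 between neighbors and has the following property. For every $0<\epsilon\le1/120$, its $\epsilon$-pan-private error is $O(\sqrt{m'}/\epsilon)$ in the cash register model and $\Omega(m'/\log m')$ in the turnstile model.*

*Proof.* Take the statistic of Theorem 3, and treat each pair $(i,j)$ as a separate ID. There are $m'=12k(m+1)$ IDs. Moving weight between two IDs changes at most two rows. So the statistic changes by at most 2, and Algorithm 1 remains private.

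Conversely, two insertion-only prefixes that are neighbors under Definition 1 are joined by $d=12k$ such moves, one for each column. Their memory laws are thus $(12k\epsilon,0)$-indistinguishable. Since $12k\epsilon\le k/10$, the proof of Theorem 3(b) applies. ∎

## 6 Concluding Remarks

Mir et al. showed that no amount of memory brings pan-private accuracy up to that of ordinary differential privacy. We have shown that no amount of memory removes the cost of deletions either. That cost is the constant in von Neumann's inequality, up to an absolute factor. It does not show up at the scale $\sqrt m$ for the distinct count or the cropped dot product, because they involve at most two streams.

Two limits of the cash register lower bound remain. It uses compactness, so we have no explicit bound on how large $m$ must be. It also uses that neighbors may be reordered, and we do not know whether Corollary 1(a) holds for algorithms that may reveal the order of the updates. We also leave open how fast the turnstile error can grow for a fixed statistic of three streams whose cash register error is $O(\sqrt m)$.
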